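# Neutrality of Information Similarity in Large Protests with Sharp Thresholds and Small Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether similarity of information matters for collective action in large groups. We take the regime-change game of Basak, Deb and Kuvalekar (2024) with any number of Poisson groups. The threshold is a nearly known share of the population, and participation is cheap, for instance with cost inversely proportional to population. With private costs, the limit equilibria are exactly the participation plans that reach the threshold, wherever they reach it, at least total cost. These plans depend on the distribution of signals only through its marginals and support. Among full-support distributions, similarity therefore has no effect on the limit of maximal turnout per capita, for easy and hard goals alike. The same neutrality holds in mixed strategies with a common cost and generic marginals. For a known threshold, a common cost and full support, we also compute the leading remaining effect on maximal ex ante turnout and on the maximal probability of success. One relative entropy governs both, and it favors similar information at every threshold share.

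## 1. Introduction

Does it matter how similar people's information is when a protest is very large?

Basak, Deb and Kuvalekar (2024), henceforth BDK, identify two effects of similarity. A citizen who expects others to have seen her news can count on their help, but she can also leave the work to them. With two groups, a common cost and pure strategies, BDK show that similarity raises maximal turnout against resilient regimes. Under a further condition, it lowers maximal turnout against weak ones.

In those equilibria a group turns out in full or not at all. We let turnout adjust within groups, through private costs or mixing. In a large crowd, a tiny proportional change in turnout multiplies the chance of being pivotal many times over. This margin can absorb almost the whole effect of similarity.

**Example:** Two groups have Poisson sizes with mean two million each. The regime falls if more than one million people protest. Its fall is worth 1 to everyone in a good state and 0 in an equally likely bad state. Protesting costs $c=10^{-6}$.

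In the bad state both groups see a low signal. In the good state each sees a high signal with probability $0.8$. Let $q$ be the probability that a group with a high signal faces a group with a low one. Independent signals give $q=0.2$, and similarity lowers $q$.

Suppose a group sends $t$ people on average after a high signal and nobody after a low one. Let $\psi(t)$ be the probability that a Poisson variable with mean $t$ equals one million. A citizen with a high signal is indifferent if
$$q\,\psi(t)+(1-q)\,\psi(2t)=c .$$
The largest solution is about $1{,}002{,}960$ when $q=0.2$ and about $1{,}002{,}040$ when $q=0.02$. A tenfold fall in disagreement moves turnout by less than a tenth of one percent.

A citizen with a low signal would gain $(0.4q/0.6)\,\psi(t)\le \tfrac23c$ from protesting, so she stays home. The parameter $q$ has cancelled from this bound. What remains is the ratio of the unconditional probabilities, $0.4$ and $0.6$, of the two signals.

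The cancellation is general. We consider any number of groups and any finite signal set. The threshold is a nearly known share of the population, and costs are small in the sense of Assumption 1 below. Call a participation plan *lean* if no cheaper plan reaches the threshold at every signal profile where it does.

Theorem 1 shows that, with private costs, the limit equilibria are exactly the lean plans. With a common cost and generic marginals, limit equilibria and lean plans generate the same turnouts. Leanness depends on which signal profiles are possible and on the marginals, but on nothing else about the joint distribution. Any change in similarity that preserves the support is therefore neutral in the limit.

We give two applications. Theorem 2 bounds the size of a protest using the Lorenz curve of posterior beliefs. With a common cost and full support, the bound becomes exact as signals become fine.

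Theorem 3 measures what is left of the effect of similarity. It assumes a known threshold, a common cost, and that the groups can agree on every signal. To leading order, similarity weakly raises both maximal ex ante turnout and the maximal probability of success, whether the regime is weak or resilient.

### 1.1 Related Literature

The game and the similarity order come from BDK, who build on Meyer (1990). They leave a full treatment of mixed strategies open, and their classification is partial with more than two groups. Basak, Deb and Kuvalekar (2026) characterize related orders through symmetric pure equilibria of coordination games. We cover asymmetric equilibria, mixing and any number of groups, at the price of taking a limit. Section 6 explains why our results are consistent with BDK's turnout theorems.

Threshold participation games go back to Palfrey and Rosenthal (1984). Nöldeke and Peña (2020) study group size under complete information, and Dziuda, Gitmez and Shadmehr (2021) study changes in the threshold. Shadmehr (2021) sustains participation in large societies through other-regarding preferences, which motivates our scaling of costs. Ekmekci and Lauermann (2019) study information transmission through protests. These papers do not vary the dependence between signals at fixed marginals.

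Several ingredients are borrowed. The exponential sensitivity of pivotal probabilities is central to Myerson (2000). Kalandrakis (2007) describes equilibria of participation games as stationary points of a program. Exact coverage of a provision point appears in Bagnoli and Lipman (1989), and offsetting adjustments drive the neutrality theorem of Bergstrom, Blume and Varian (1986). Theorem 3 uses the entropy projection of Csiszár (1975), and its expansion parallels that of Cominetti and San Martín (1994) for exponential penalties in linear programming.

## 2. A Regime-Change Game with Large Groups

There are $G\ge2$ groups, whose sizes are Poisson with mean $N$. The state $\theta\in\{0,1\}$ equals 1 with probability $\mu\in(0,1)$. The regime's resilience $\bar n$ has mass function $\phi$. If at least $\bar n+1$ agents participate, everyone receives $\theta$.

Each agent privately draws $\omega$ uniformly from $[0,1]$ and pays $c\,\kappa(\omega)$ if she participates, where $c>0$. We consider two cases.

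- **Common cost:** $\kappa\equiv1$, as in BDK.
- **Private costs:** $\kappa$ is continuous, nonnegative and strictly increasing.

Group sizes, resilience and cost draws are mutually independent, and are independent of the state and signals.

### 2.1 Information Structure

All members of group $g$ see the same signal $z_g$ from a finite set $\mathcal X$. In each state, the profile $z=(z_1,\dots,z_G)$ is exchangeable. Let $P$ be its distribution in state 1 and $S$ the support of $P$.

Let $p$ be the marginal of one group's signal in state 1, with $p(x)>0$ for all $x$. Let $\pi$ be the *unconditional* marginal, so that the posterior after $x$ is $\mu p(x)/\pi(x)$. We hold $p$ and $\pi$ fixed throughout.

A signal profile is *diagonal* if all its entries agree. We say $P$ *charges the diagonal* if $S$ contains every diagonal profile. This holds under full support and under identical signals.

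**Definition 1.** $P$ is more similar than $\widehat P$, written $P\succeq\widehat P$, if they have the same marginals and $P(z)\le\widehat P(z)$ for every non-diagonal $z$.

For two groups this is BDK's concentration-along-the-diagonal order. For more groups it is the extension in their online appendix.

We call $\pi$ *generic* if no nontrivial integer combination of the numbers $\pi(x)$ vanishes. Almost every $\pi$ is generic.

### 2.2 Strategies and Turnout

A plan $\sigma$ assigns a cutoff $\sigma_g(x)\in[0,1]$ to each group and signal, and agents with $\omega\le\sigma_g(x)$ participate. With private costs these are pure strategies. With a common cost, $\omega$ serves as a randomizing device.

Given $z$, turnout is Poisson with mean $NA_\sigma(z)$, where $A_\sigma(z)=\sum_g\sigma_g(z_g)$. Define
$$\psi(s)=\sum_j\phi(j)\frac{e^{-s}s^j}{j!},\qquad F(s)=\int_0^s\psi(t)\,dt .$$
At mean turnout $s$, an agent is pivotal with probability $\psi(s)$ and the regime falls with probability $F(s)$.

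We track turnout in state 1 (BDK's measure), ex ante turnout, and the probability of success in state 1:
$$V(\sigma)=N\sum_{g,x}p(x)\sigma_g(x),\qquad U(\sigma)=N\sum_{g,x}\pi(x)\sigma_g(x),\qquad \Pi(\sigma)=\sum_zP(z)F(NA_\sigma(z)).$$
Their maxima over all Bayes Nash equilibria are $V_N^*(P)$, $U_N^*(P)$ and $\Pi_N^*(P)$.

### 2.3 Large Groups

We let $N\to\infty$ and allow $c$ and $\phi$ to depend on $N$.

**Assumption 1.** There is $\tau\in(0,G)$ such that:

1. $\max_{s\in[0,GN]}\psi(s)/c\to\infty$;
2. for every $\delta>0$, $\psi(s)/c\to0$ uniformly over $s\in[0,GN]$ with $|s-\tau N|\ge\delta N$.

The assumption holds in two leading cases.

*Known threshold.* Resilience is deterministic with $\bar n/N\to\tau$, while $c\sqrt N\to0$ and $N^{-1}\log c\to0$. Here $\psi(\bar n)$ is of order $N^{-1/2}$, and both parts follow from
$$\psi(s)=\psi(\bar n)\exp\{\bar n-s+\bar n\log(s/\bar n)\}.\tag{1}$$

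*Nearly known threshold.* Resilience has any distribution supported within $o(N)$ of $\tau N$, and $c$ is proportional to $1/N$. Equivalently, the stakes grow in proportion to the population. Part 2 follows by averaging (1). Part 1 holds because $F$ rises from nearly 0 to nearly 1 between $(\tau-\delta)N$ and $(\tau+\delta)N$, for every small $\delta$.

## 3. Information Similarity and Limit Equilibria

### 3.1 Preliminaries

Given a plan, define the *pivotal weights* and their marginals by
$$Q(z)=\frac{\mu P(z)\,\psi(NA_\sigma(z))}{c},\qquad Q_g(x)=\sum_{z:\,z_g=x}Q(z).\tag{2}$$
By Bayes' rule, participating is worth $c\,Q_g(x)/\pi(x)$ to a member of group $g$ who sees $x$. Hence $\sigma$ is an equilibrium if and only if, for all $g$ and $x$,
$$\begin{aligned}Q_g(x)&\ge\pi(x)\kappa(\sigma_g(x))&&\text{if }\sigma_g(x)>0,\\ Q_g(x)&\le\pi(x)\kappa(\sigma_g(x))&&\text{if }\sigma_g(x)<1.\end{aligned}\tag{IC}$$

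The expected total cost of a plan is $cN\,C(\sigma)$, where
$$C(\sigma)=\sum_{g,x}\pi(x)\int_0^{\sigma_g(x)}\kappa(\omega)\,d\omega .$$
The conditions (IC) are the first-order conditions for maximizing $\mu\Pi-cNC$. So the equilibrium set is nonempty, and it is compact.

### 3.2 Lean Plans

A plan *covers* $W\subseteq S$ if $A_\sigma(z)\ge\tau$ for all $z\in W$. Let $\mathcal M(W)$ be the set of plans that minimize $C$ among those covering $W$. It is nonempty, compact and convex. Let $W(\sigma)=\{z\in S:A_\sigma(z)\ge\tau\}$.

**Definition 2.** A plan $\sigma$ is *lean* if $\sigma\in\mathcal M(W(\sigma))$.

**Lemma 1.** *A plan $\sigma$ that covers $W$ belongs to $\mathcal M(W)$ if and only if $(\sigma,Q)$ satisfies (IC) for some $Q\ge0$ supported on $\{z\in W:A_\sigma(z)=\tau\}$. In particular, $\sigma$ is lean if and only if (IC) holds for some $Q\ge0$ supported on $\{z\in S:A_\sigma(z)=\tau\}$.*

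In Lemma 1 the weights $Q$ are free, whereas in an equilibrium they must satisfy (2).

To illustrate, take two groups, a common cost, full support and $\tau<1$. Let each group use the cutoff $\tau$ on a set of signals $B$ and 0 elsewhere. This plan is lean exactly when $\pi(B)\le1/2$, which is the comparison that appeared in the example.

### 3.3 Neutrality

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *Every limit point of a sequence of equilibria is lean.*
2. *With private costs, there are finitely many lean plans, and each is the limit of a sequence of equilibria.*
3. *With a common cost and generic $\pi$, for each lean $\sigma$ there are equilibria $\sigma^N$ with $\sum_g\sigma^N_g(x)\to\sum_g\sigma_g(x)$ for every $x$.*

Proofs are collected in the appendix. For part 1, the pivotal weights stay bounded and concentrate on profiles at the threshold. They converge to shadow prices for the covering problem.

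The converse requires finding equilibria when best responses are not monotone. We alter the game so that participation is very attractive whenever a target profile falls short of the threshold. We then show that, at a suitable solution of the altered game, the alterations are inactive.

**Corollary 1.** *Suppose Assumption 1 holds, and that costs are private or $\pi$ is generic. Then $V_N^*(P)/N$ converges to*
$$v(S)=\max_{\sigma\text{ lean}}\ \sum_{g,x}p(x)\sigma_g(x).$$
*For every $\tau\in(0,G)$:*

1. *the limit is the same for all full-support distributions with the given marginals;*
2. *if $P\succeq\widehat P$ and $\widehat P$ charges the diagonal, then $v(S)\le v(\widehat S)$;*
3. *under identical signals, the limit is $\tau$.*

Thus, among distributions that charge the diagonal, similarity affects limit turnout only by making some disagreement impossible. It can then only lower turnout in state 1, even against a resilient regime.

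## 4. Application 1: Size of Mass Protests

Under full support, the marginals determine how large a protest can be. To see how, define
$$R(m)=\max\Big\{\sum_xp(x)\zeta(x):\ \zeta\in[0,1]^{\mathcal X},\ \sum_x\pi(x)\zeta(x)\le m\Big\}.$$
This is the state-1 probability of the most optimistic fraction $m$ of signals, or the Lorenz curve of posteriors read from the top. Write $\tau=k+\beta$, with $k$ an integer and $\beta\in[0,1)$, and set
$$\bar v=G\Big[(1-\beta)\,R\Big(\frac kG\Big)+\beta\,R\Big(\frac{k+1}G\Big)\Big].$$

**Theorem 2.** *Suppose Assumption 1 holds. The marginals need not be generic.*

1. *For either cost specification and every $P$, $\limsup V^*_N(P)/N\le\bar v$ and $\limsup U^*_N(P)/N\le\tau$. If $P$ charges the diagonal, then $U^*_N(P)/N\to\tau$.*
2. *With a common cost, full support and $\eta:=\max_x\pi(x)<1/(2G)$,*
$$\liminf V^*_N(P)/N\ge(1-2G\eta)\,\bar v .$$

In the limit, ex ante turnout cannot exceed the threshold. Turnout in state 1 can exceed it only because participation is shifted toward optimistic signals. The following lemma explains why. Write $|Q|=\sum_zQ(z)$.

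**Lemma 2.** *Suppose $Q\ge0$ and $(\sigma,Q)$ satisfies (IC). If $|Q|=0$, then $\sigma=0$. Otherwise, for every nondecreasing $h$,*
$$\sum_{g,x}\pi(x)h(\sigma_g(x))\le\frac1{|Q|}\sum_zQ(z)\sum_gh(\sigma_g(z_g)).$$

People participate more after signals that make them more likely to be pivotal in state 1. Participation is therefore higher in that event than on average, and in that event it is near the threshold.

The plan behind part 2 has three tiers. A group turns out fully after roughly the top $k/G$ of signals, sends a share $\beta$ after roughly the next $1/G$, and otherwise stays home.

With two groups and $\tau\le1$, we get $\bar v=2\tau R(1/2)$. Each group then sends enough people to reach the threshold alone whenever its news is better than the median.

## 5. Application 2: Success of Mass Protests

We now measure the effect of similarity that the limit leaves out.

**Assumption 2.** The cost is common, resilience is deterministic with $\bar n/N\to\tau\in(0,G)$, and $c\sqrt N\to0$. The solution $\bar s>\bar n$ of $\mu\psi(\bar s)=c$ satisfies $\limsup\bar s/N<G$.

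The number $\bar s$ is the largest equilibrium turnout when signals are uninformative. The assumption covers the known-threshold case of Section 2.3 with a common cost. It also covers a range of exponentially small costs. Define
$$\lambda=1-\frac{\bar n}{\bar s},\qquad\varepsilon=\frac{\bar n}{(\bar s-\bar n)^2},$$
$$D(P)=\min\Big\{\sum_{z\in S}Q(z)\log\frac{Q(z)}{P(z)}:\ Q\in\Delta(S),\ Q_g=\pi\text{ for all }g\Big\}.$$

**Theorem 3.** *Suppose Assumption 2 holds and $P$ charges the diagonal. Then*
$$U^*_N(P)=\bar s-\frac{D(P)+o(1)}{\lambda},\qquad \Pi^*_N(P)=F(\bar s)-\frac{c\,\varepsilon}{\mu\lambda}\big(D(P)+o(1)\big).$$
*If $\widehat P$ also charges the diagonal and $P\succeq\widehat P$, then $D(P)\le D(\widehat P)$. The inequality is strict in each of these cases:*

1. *$p\ne\pi$, and $P(z)<\widehat P(z)$ for every non-diagonal $z$;*
2. *$\widehat P$ has independent coordinates, distinct signals give distinct posteriors, and $P\ne\widehat P$.*

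*When it is strict, $U^*_N(P)>U^*_N(\widehat P)$ and $\Pi^*_N(P)>\Pi^*_N(\widehat P)$ for all large $N$.*

In the equilibrium with the highest probability of success, agents mix after every signal. By (IC), the pivotal weights must then have marginals $\pi$, although $P$ has marginals $p$. Small differences in turnout across signal profiles produce this tilt, and $D(P)$ measures how much tilting is needed.

When signals are similar, one adjustment serves several groups at once. Indeed, $D$ equals $\sum_x\pi(x)\log(\pi(x)/p(x))$ under identical signals and is $G$ times as large under independent ones.

Resilience affects the scale factors but not $D$. In this equilibrium, a weak regime therefore gains from fragmenting information, just as a resilient one does. The gain is small. When $c$ is proportional to $1/N$, (1) gives $1/\lambda\sim\sqrt{\bar n/\log N}$, against a crowd of about $\bar n$.

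The sign in Theorem 3 concerns ex ante turnout and success. We claim no sign for the corresponding correction to $V_N^*$. In the equilibrium of the opening example, similarity slightly lowers turnout in state 1.

## 6. Discussion

**Pure strategies with a common cost:** Suppose the threshold is known and $\tau$ is not an integer. When whole groups act together, every pivotal probability is exponentially small. Under Assumption 1, nobody then participates in such an equilibrium for large $N$, and BDK's turnout theorems hold trivially.

Theorem 3 also reaches costs at which those theorems have force. With $G=2$, $\tau<1/\log2$ and $\tau\neq1$, Assumption 2 allows $c$ to be of the order of $\psi(N)$, the pivotal probability behind their discouragement result.

**Almost identical information:** Theorems 1 and 2 remain valid if $P$ varies with $N$ at fixed support and marginals, provided
$$\min_{z\in S}P(z)\cdot\max_{s\in[0,GN]}\psi(s)/c\to\infty .$$
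Their proofs use a lower bound on $P(z)$ only in Lemma 3, where this condition suffices. With a known threshold and $c$ proportional to $1/N$, disagreement may therefore vanish at any rate slower than $N^{-1/2}$.

**Diffuse thresholds:** Neutrality can fail when uncertainty about resilience is of order $N$. Take a common cost and $\phi(j)=\lambda(1-\lambda)^j$, so that $\psi(s)=\lambda e^{-\lambda s}$. Since $\psi$ is decreasing, this is a discouragement environment. Define $\bar s$ by $\mu\psi(\bar s)=c$, and let $P$ charge the diagonal.

Step 2 in the proof of Theorem 3 is now exact, with $y^N=y^*$. Whenever the plan constructed there is interior, it is an equilibrium. Inequality (8) then shows that every equilibrium has ex ante turnout exactly $\bar s-D(P)/\lambda$.

Set $\lambda=\ell/N$ and choose $c$ so that $\bar s=GN/2$. For a large fixed $\ell$ the plan is interior. Moving from $\widehat P$ to $P$ then raises $U/N$ by $(D(\widehat P)-D(P))/\ell$, which does not depend on $N$.

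## A. Appendix: Proofs

### A.1 Proof of Lemma 1

The function $C$ is convex and continuously differentiable, with partial derivatives $\pi(x)\kappa(\sigma_g(x))$. All constraints are linear. By the Karush–Kuhn–Tucker theorem, a feasible plan is optimal if and only if $\nabla C$ is a nonnegative combination of the gradients of the binding constraints.

Let $Q(z)$ be the multiplier of $A_\sigma(z)\ge\tau$. Eliminating the multipliers of $0\le\sigma_g(x)\le1$ gives (IC). The last statement is the case $W=W(\sigma)$. ∎

### A.2 Proof of Theorem 1

We use two properties of (IC). First, it is preserved under limits of pairs $(\sigma,Q)$, because $\kappa$ is continuous. Second, it implies
$$Q(z)\le\kappa(1)\quad\text{whenever }A_\sigma(z)<G.\tag{3}$$
Indeed, some $\sigma_g(z_g)$ is then below 1, and $Q(z)\le Q_g(z_g)$.

**Step 1: Limits are lean.** Let $\sigma^N\to\sigma$ be equilibria with pivotal weights $Q^N$. If $A_{\sigma^N}(z)=G$, then $Q^N(z)\le\psi(GN)/c\to0$. Together with (3), this shows that $Q^N$ is bounded.

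Let $Q$ be a limit point. It vanishes outside $S$, and by Assumption 1 it vanishes wherever $A_\sigma(z)\ne\tau$. Since $(\sigma,Q)$ satisfies (IC), Lemma 1 proves part 1.

**Step 2: Constructing equilibria.**

**Lemma 3.** *Under Assumption 1, suppose $W\subseteq S$ and $W(\sigma)=W$ for all $\sigma\in\mathcal M(W)$. Then there are equilibria $\sigma^N$ whose distance from $\mathcal M(W)$ tends to zero.*

*Proof.* By compactness, there is $\delta\in(0,\tau)$ with $A_\sigma(z)\le\tau-2\delta$ for all $\sigma\in\mathcal M(W)$ and $z\in S\setminus W$. Let $t_N$ maximize $\psi$ on $[0,GN]$. Assumption 1 gives $\psi(t_N)/c\to\infty$ and $t_N/N\to\tau$. Define
$$\psi_z(s)=\begin{cases}\psi(\max\{s,t_N\})&z\in W,\\ \psi(\min\{s,(\tau-\delta)N\})&z\in S\setminus W.\end{cases}$$
Let $\sigma^N$ maximize
$$\mu\sum_{z\in S}P(z)\int_0^{NA_\sigma(z)}\psi_z(s)\,ds-cN\,C(\sigma)$$
over all plans, and write $A^N=A_{\sigma^N}$. The first-order conditions say that $(\sigma^N,Q^N)$ satisfies (IC), where $Q^N(z)=\mu P(z)\psi_z(NA^N(z))/c$.

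For $z\in S\setminus W$, Assumption 1 gives $Q^N(z)\to0$. For $z\in W$, the sequence $Q^N(z)$ is bounded, as in Step 1. But $NA^N(z)\le t_N$ would give $Q^N(z)=\mu P(z)\psi(t_N)/c$, which diverges. Hence, for large $N$,
$$NA^N(z)>t_N\quad\text{for all }z\in W.\tag{4}$$

Let $(\sigma,Q)$ be any limit point of $(\sigma^N,Q^N)$. By (4), $\sigma$ covers $W$. By (4) and Assumption 1, $Q$ is supported on $\{z\in W:A_\sigma(z)=\tau\}$. Lemma 1 gives $\sigma\in\mathcal M(W)$. So the distance from $\sigma^N$ to $\mathcal M(W)$ tends to zero.

It follows that $A^N(z)<\tau-\delta$ on $S\setminus W$ for large $N$. With (4), this gives $\psi_z(NA^N(z))=\psi(NA^N(z))$ for every $z\in S$. Thus $Q^N$ satisfies (2), and $\sigma^N$ is an equilibrium. ∎

**Step 3: Private costs.** Here $C$ is strictly convex, so each $\mathcal M(W)$ is a singleton. There are therefore at most $2^{|S|}$ lean plans. If $\sigma$ is lean, Lemma 3 applies with $W=W(\sigma)$. This proves part 2.

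**Step 4: Common cost.** Let $\sigma$ be lean and put $W=W(\sigma)$. Since $C$ is linear, $\mathcal M(W)$ is a face of a polytope whose constraint matrix has integer entries. The directions of this face form the kernel of an integer matrix, so they are spanned by integer vectors $\xi$.

Because $C$ is constant on the face, each such vector satisfies $\sum_x\pi(x)\sum_g\xi_g(x)=0$. Genericity gives $\sum_g\xi_g(x)=0$ for all $x$. Hence $\sum_g\sigma'_g=\sum_g\sigma_g$ for every $\sigma'\in\mathcal M(W)$.

Choose $\sigma'\in\mathcal M(W)$ such that $W'=W(\sigma')$ is maximal under inclusion. Since $W'\supseteq W$ and $\sigma'$ covers $W'$, we have $\mathcal M(W')\subseteq\mathcal M(W)$. By maximality, every $\sigma''\in\mathcal M(W')$ has $W(\sigma'')=W'$. Applying Lemma 3 to $W'$ proves part 3. ∎

### A.3 Proof of Corollary 1

By Lemma 1, the lean plans form the union of the finitely many compact sets $\mathcal M(W)$. So the maximum exists, and convergence follows from Theorem 1. Given the marginals, leanness involves $P$ only through $S$, which gives part 1.

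In part 2 we have $S\subseteq\widehat S$. Any $Q$ that certifies leanness for $S$ in Lemma 1 also does so for $\widehat S$.

Under identical signals, $\sigma_g(x)>0$ in a lean plan requires $Q(x,\dots,x)>0$, and hence $A_\sigma(x,\dots,x)=\tau$. Thus $v(S)\le\tau$. Any plan in $\mathcal M(S)$ attains this bound. ∎

### A.4 Proof of Lemma 2

If $\sigma_g(x)>0$, then $Q_g(x)\ge\pi(x)\kappa(\sigma_g(x))>0$. This proves the first claim.

Fix $g$ and put $w=Q_g/\pi$. If $\sigma_g(x)>\sigma_g(x')$, then (IC) gives
$$w(x)\ge\kappa(\sigma_g(x))\ge\kappa(\sigma_g(x'))\ge w(x').$$
Therefore
$$\sum_{x,x'}\pi(x)\pi(x')\,[w(x)-w(x')]\,[h(\sigma_g(x))-h(\sigma_g(x'))]\ge0 .$$
Expanding yields $\sum_xQ_g(x)h(\sigma_g(x))\ge|Q|\sum_x\pi(x)h(\sigma_g(x))$. Now sum over $g$. ∎

### A.5 Proof of Theorem 2

**Step 1: Upper bounds.** By part 1 of Theorem 1, it suffices to consider a lean $\sigma\ne0$. Take $Q$ from Lemma 1. Lemma 2 with $h(a)=a$ gives $\sum_{g,x}\pi(x)\sigma_g(x)\le\tau$.

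If $P$ charges the diagonal, every plan covering $S$ satisfies the reverse inequality. Lemma 3 with $W=S$ then gives $U_N^*(P)/N\to\tau$.

For turnout in state 1, linear programming duality gives
$$R(m)=\min_{r\ge0}\Big\{rm+\sum_x(p(x)-r\pi(x))^+\Big\}.$$
Let $r_0$ and $r_1$ be minimizers at $m=k/G$ and $m=(k+1)/G$. Adding the two optimality inequalities shows that $r_0\ge r_1$. Define the nondecreasing function
$$h(a)=r_1\min\{a,\beta\}+r_0(a-\beta)^+=r_1a+(r_0-r_1)(a-\beta)^+ .$$
Splitting $a\in[0,1]$ as $\min\{a,\beta\}+(a-\beta)^+$ gives
$$p(x)a\le\pi(x)h(a)+\beta\,(p(x)-r_1\pi(x))^++(1-\beta)(p(x)-r_0\pi(x))^+.\tag{5}$$

Suppose $a_1,\dots,a_G\in[0,1]$ sum to $\tau$, and exactly $j$ of them exceed $\beta$. Then $\sum_g(a_g-\beta)^+$ is at most $j(1-\beta)$ and at most $\tau-j\beta$. Use the first bound if $j\le k$ and the second if $j\ge k+1$. In both cases the sum is at most $k(1-\beta)$, so
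$$\sum_gh(a_g)\le(1-\beta)kr_0+\beta(k+1)r_1 .$$

By Lemma 2, the same bound applies to $\sum_{g,x}\pi(x)h(\sigma_g(x))$. Summing (5) at $a=\sigma_g(x)$ over $g$ and $x$ gives $\sum_{g,x}p(x)\sigma_g(x)\le\bar v$.

**Step 2: Lower bound.** List the signals in decreasing order of $p/\pi$. Cut the list into consecutive blocks $H$, $B$ and $L$ as follows.

- If $k=0$, let $H$ be empty. Otherwise let $\pi(H)\in[k/G-(k+1)\eta,\ k/G-k\eta)$.
- Let $m:=\pi(B)\in[1/G-\eta,\ 1/G)$.

This is possible because both intervals have length $\eta$ and positive lower endpoints, and $k\le G-1$. By construction, $\pi(L)>(G-k-1)m$. If $k\ge1$, then also $\pi(H)<km$.

Let every $\sigma_g$ equal 1 on $H$, $\beta$ on $B$, and 0 on $L$. To construct weights, assign $k$ groups to $H$, one to $B$ and the rest to $L$, uniformly at random. Draw each group's signal from $\pi$ conditioned on its block. Let $Q$ be $Gm$ times the resulting distribution.

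Then $A_\sigma=\tau$ on the support of $Q$, which lies in $S$ by full support. Moreover,
$$\frac{Q_g(x)}{\pi(x)}=\begin{cases}km/\pi(H)>1&x\in H,\\ 1&x\in B,\\ (G-k-1)m/\pi(L)<1&x\in L.\end{cases}$$

For any $\sigma'$ covering $W(\sigma)$,
$$C(\sigma')-C(\sigma)=\sum_{g,x}[\pi(x)-Q_g(x)][\sigma'_g(x)-\sigma_g(x)]+\sum_zQ(z)[A_{\sigma'}(z)-\tau].$$
Every term is nonnegative. If all vanish, the first sum forces $\sigma'=\sigma$ on $H\cup L$, and the second then forces $\sigma'=\sigma$ on $B$. So $\mathcal M(W(\sigma))=\{\sigma\}$, and by Lemma 3, $\sigma$ is a limit of equilibria.

Since $H$ and $H\cup B$ are initial segments of the list,
$$\sum_{g,x}p(x)\sigma_g(x)=G\big[(1-\beta)R(\pi(H))+\beta R(\pi(H\cup B))\big].$$
The two arguments of $R$ are at least $(1-2G\eta)k/G$ and $(1-2G\eta)(k+1)/G$. As $R$ is nondecreasing and concave with $R(0)=0$, the right side is at least $(1-2G\eta)\bar v$. ∎

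### A.6 Proof of Theorem 3

**Step 1: The entropy.** For $y\in\mathbb R^{\mathcal X}$, write $u_y(z)=\sum_gy(z_g)$ and
$$\Psi_P(y)=1-\sum_zP(z)e^{-u_y(z)}-G\sum_x\pi(x)y(x).$$
The diagonal terms make $\Psi_P$ strictly concave and ensure that it tends to $-\infty$ as $\|y\|\to\infty$. Let $y^*$ be its unique maximizer, and put $u^*=u_{y^*}$ and $Q^*=Pe^{-u^*}$.

The first-order conditions give $\sum_gQ^*_g=G\pi$. Since $Q^*$ is exchangeable, $Q_g^*=\pi$ for every $g$. For any $Q\in\Delta(S)$ with these marginals,
$$\sum_zQ\log\frac QP=\sum_zQ\log\frac Q{Q^*}-G\sum_x\pi(x)y^*(x).$$
The first sum on the right is nonnegative and vanishes at $Q^*$. Hence
$$D(P)=-G\sum_x\pi(x)y^*(x)=-\sum_zQ^*(z)u^*(z)=\max_y\Psi_P(y).\tag{6}$$

Now let $P\succeq\widehat P$. Equality of marginals implies, for each $g$ and $x$,
$$(P-\widehat P)(x,\dots,x)=\sum_{z\text{ non-diagonal},\ z_g=x}(\widehat P-P)(z).$$
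Averaging over $g$, we obtain
$$\Psi_{\widehat P}(y)-\Psi_P(y)=\sum_{z\text{ non-diagonal}}(\widehat P-P)(z)\Big[\frac1G\sum_ge^{-Gy(z_g)}-e^{-u_y(z)}\Big].$$
Each bracket is nonnegative by the inequality of arithmetic and geometric means. So $D(P)\le D(\widehat P)$.

If equality holds, the two functions share a maximizer $y^*$, and $y^*(z_1)=\dots=y^*(z_G)$ whenever $P(z)<\widehat P(z)$. In case 1 this makes $y^*$ constant, so $Q^*=P$ and $\pi=p$, a contradiction. In case 2 the maximizer of $\Psi_{\widehat P}$ is $\log(p/\pi)$, which is injective. This forces $P=\widehat P$, again a contradiction.

**Step 2: An interior equilibrium.** Put $d=\bar s-\bar n$. By (1), $c/\mu\ge\psi(\bar n)e^{-d^2/(2\bar n)}$. Since $c\sqrt N\to0$, we get $d/\sqrt N\to\infty$. Hence $\varepsilon\to0$, $\lambda N\to\infty$ and $\lambda d\to\infty$.

Define $\rho_N(u)=\psi(\bar s+u/\lambda)/\psi(\bar s)$. Differentiation gives
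$$-\frac{\rho_N'(u)}{\rho_N(u)}=1+\frac{\varepsilon u}{1+u/d},\qquad\rho_N(0)=1.\tag{7}$$
So $\rho_N(u)\to e^{-u}$ uniformly on compact sets. The functions
$$y\mapsto\sum_zP(z)\int_0^{u_y(z)}\rho_N(t)\,dt-G\sum_x\pi(x)y(x)$$
therefore converge uniformly to $\Psi_P$ on the closed unit ball around $y^*$. Their maximizers $y^N$ on that ball converge to $y^*$, and so are eventually critical points. Set
$$\sigma^N_g(x)=\frac1N\Big(\frac{\bar s}G+\frac{y^N(x)}\lambda\Big).$$

For large $N$ this lies in $(0,1)$. Its pivotal weights are $Q^N(z)=P(z)\rho_N(u_{y^N}(z))$. Criticality and exchangeability give $Q^N_g=\pi$, so $\sigma^N$ is an equilibrium. By (6),
$$U(\sigma^N)=\bar s-\frac{D(P)+o(1)}\lambda .$$

Multiplying (7) by $\rho_N$ and integrating gives, uniformly on compact sets,
$$\int_0^u\rho_N(t)\,dt=1-\rho_N(u)-\varepsilon\big(1-e^{-u}-ue^{-u}+o(1)\big).$$
Evaluate this at $u=u_{y^N}(z)$ and average under $P$. Since $|Q^N|=|Q^*|=1$, (6) shows that the average is $-\varepsilon(D(P)+o(1))$. Also,
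$$F(\bar s+u/\lambda)=F(\bar s)+\frac{c}{\mu\lambda}\int_0^u\rho_N(t)\,dt .$$
Thus $\Pi(\sigma^N)$ has the expansion stated in the theorem.

**Step 3: No equilibrium succeeds more often.** We have $NA_{\sigma^N}(z)=\bar n+d(1+o(1))$ for all $z$, so $\Pi(\sigma^N)\to1$. Let $\sigma'$ be an equilibrium that maximizes $\Pi$, with pivotal weights $Q'$. Then $F(NA_{\sigma'}(z))\to1$ for each $z\in S$, whereas $F(\bar n)\to1/2$. For large $N$, both plans therefore have mean turnout above $\bar n$ throughout $S$.

By (IC), for every $g$ and at every signal,
$$(Q^N_g-\pi)(\sigma^N_g-\sigma'_g)\ge0\quad\text{and}\quad(Q'_g-\pi)(\sigma'_g-\sigma^N_g)\ge0.$$
Adding all these inequalities gives
$$\sum_z\big[Q^N(z)-Q'(z)\big]\big[A_{\sigma^N}(z)-A_{\sigma'}(z)\big]\ge0.\tag{8}$$

Since $\psi$ is strictly decreasing above $\bar n$, each term with $z\in S$ is negative unless $A_{\sigma^N}(z)=A_{\sigma'}(z)$. So the two turnouts agree on $S$, and $\Pi_N^*(P)=\Pi(\sigma^N)$.

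**Step 4: The upper bound on ex ante turnout.** Now let $\tilde\sigma^N$ be an equilibrium that maximizes $U$, with pivotal weights $\tilde Q^N$. The function $\log\psi$ is concave, with slope $-\lambda$ at $\bar s$. Therefore
$$\tilde Q^N(z)\le P(z)\exp\{-\lambda(NA_{\tilde\sigma^N}(z)-\bar s)\}.\tag{9}$$
Taking logarithms where $\tilde Q^N(z)>0$, and applying Lemma 2 with $h(a)=a$, gives
$$\lambda\big(\bar s-U_N^*(P)\big)\ge\frac1{|\tilde Q^N|}\sum_{z\in S}\tilde Q^N(z)\log\frac{\tilde Q^N(z)}{P(z)}.\tag{10}$$

The weights are bounded, by (3) and (9). Take any subsequence along which $(\tilde\sigma^N,\tilde Q^N,\bar s/N)\to(\sigma,Q,b)$. Then $0<b<G$, and $(\sigma,Q)$ satisfies (IC).

By (9), $Q$ vanishes wherever $A_\sigma(z)>b$. By Step 2, $\sum_{g,x}\pi(x)\sigma_g(x)\ge b$. Hence
$$b|Q|\ge\sum_{g,x}Q_g(x)\sigma_g(x)\ge\sum_{g,x}\pi(x)\sigma_g(x)\ge b,$$
$$(G-b)|Q|\le\sum_{g,x}Q_g(x)(1-\sigma_g(x))\le\sum_{g,x}\pi(x)(1-\sigma_g(x))\le G-b .$$

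So $|Q|=1$ and equality holds throughout. By (IC), the middle inequalities hold term by term. Thus $(Q_g-\pi)\sigma_g=0$ and $(Q_g-\pi)(1-\sigma_g)=0$, which gives $Q_g=\pi$ for every $g$.

Along the subsequence, the right side of (10) therefore converges to a number no smaller than $D(P)$. Hence $U^*_N(P)\le\bar s-(D(P)+o(1))/\lambda$, which matches Step 2. The final assertion of the theorem follows by subtracting the expansions for $P$ and $\widehat P$. ∎
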